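# On the Degree of Disjunctive Normal Form Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of a boolean function is the number of terms in its longest irredundant sum of prime implicants. It is at most $2^n$ for a function of $n$ variables. Aizenstein and Pitt asked whether the degree is polynomial in the DNF size, at least when that size is polynomial in $n$. We show that the two can be almost as far apart as counting allows. First we construct a DNF formula with $O(n)$ terms and degree $\Omega(2^n/\sqrt{\log n})$. This places the largest ratio of degree to DNF size between $\Omega(2^n/(n\sqrt{\log n}))$ and $2^n/n$. The best earlier lower bound known to us is $2^{n-O(\sqrt n)}$. Our formula is optimal, up to a constant factor, among formulas with $O(n)$ terms of which all but $o(n)$ have $\Omega(\log n)$ literals. We then construct, for every fixed $\epsilon>0$ and all large $n$, a formula with $n(\log n)^{O(1)}$ terms and degree at least $(1-\epsilon)2^n$.

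**Keywords:** DNF formulas, prime implicants, irredundant covers, computational learning theory, greedy heuristic

## 1. Introduction

Valiant (1984) proposed to learn a disjunctive normal form (DNF) formula by reducing each positive example to a prime implicant and adding up the results. Many logic minimizers work in a similar way: they expand terms into prime implicants and then discard the redundant ones. What remains is a *reduced* formula. One function may have reduced formulas of different lengths, and Valiant called the greatest such length the *degree* of the function. The degree measures how badly a procedure can do if all it promises is that no literal and no term can be deleted.

Aizenstein and Pitt (1995) showed that Valiant's algorithm can take exponential time even when the degree is linear in the number $n$ of variables. They left open whether the degree is bounded by a polynomial in the length of the shortest DNF formula. They suggested that it might be, at least when that length is polynomial in $n$.

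An exponential gap is not hard to obtain from a variant of their formula. Consider

$$x_1\cdots x_m\,x'_1\cdots x'_m+\sum_{i=1}^m\big(\bar x_i y_i+\bar x'_i\,\bar y_i\big).$$

The long term can be replaced by the $2^m$ prime implicants formed by choosing $y_ix'_i$ or $\bar y_ix_i$ for each $i$. So the degree is at least $2^{n/3}$. We ask how large the gap can be.

This question has a history in switching theory, where the ratio of the degree to the shortest length is called the *spread* (see the survey of Sapozhenko & Chukhrov, 1987). Vasil'ev (1963) showed that the spread can be $2^{n-o(n)}$, and the sharpest form of this bound known to us is $2^{n-O(\sqrt n)}$. Glagolev (1967) showed that the degree of an unrestricted function can be $(1-o(1))2^n$.¹ For almost all functions it is asymptotic to $2^{n-1}$ (Sapozhenko, 1968). Sasao and Butler (1997; 2001) gave functions of unbounded spread on which a standard minimizer returns the longest reduced formula.²

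In Section 3 we construct a formula with $O(n)$ terms and degree $\Omega(2^n/\sqrt{\log n})$ (Theorem 1). The spread never exceeds $2^n/n$, so this determines the largest spread to within a factor $O(\sqrt{\log n})$. All but $o(n)$ of the terms of our formula have $\Omega(\log n)$ literals. We prove that no formula with this property and $O(n)$ terms has degree of larger order (Theorem 2).

In Section 4 we allow a polylogarithmic factor more terms and reach degree $(1-\epsilon)2^n$, for any fixed $\epsilon>0$ (Theorem 3). Thus formulas of nearly linear length already attain the asymptotic maximum over all boolean functions.

We use several earlier ideas. Ellis (2010) built large irredundant families of subcubes by joining points to nearby random centers. Our Lemma 1 is a weighted version of his argument, using exponential random variables in the manner of Miller et al. (2013) and Li and El Gamal (2018). We also use the belt functions of Dunham and Fridshal (1959), the gate-by-gate encoding of Tseitin (1968), and a random relative of the superimposed codes of Kautz and Singleton (1964). The main new step is to make such subcubes prime implicants of a short formula without setting aside auxiliary variables. A variable that is free in all of the subcubes would halve their possible number.

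Section 2 contains the definitions and two elementary facts.

## 2. Definitions

Logarithms are to base 2, and $\|x\|$ is the number of ones in a string $x$. Asymptotic statements refer to $n\to\infty$.

### 2.1. Reduced formulas and degree

We identify a term with the subcube of assignments that satisfy it. The variables that occur in the term are *fixed* and the others are *free*. We write $Q^x$ for the subcube obtained from $Q$ by flipping the variable $x$.

An assignment is *positive* for $f$ if it satisfies $f$, and *negative* otherwise. An *implicant* is a subcube of positive assignments. It is *prime* if it is maximal, that is, if $Q^x$ contains a negative assignment for every fixed variable $x$.

A DNF formula is *reduced* if all of its terms are prime implicants and none can be removed without changing the function. Each term then has a *private* assignment, which satisfies no other term. We write $|f|$ for the number of terms of $f$. The least number of terms in a DNF formula equivalent to $f$ is $\mathrm{size}(f)$. The greatest number of terms in a reduced formula equivalent to $f$ is $\deg(f)$. Private assignments are distinct, so $\deg(f)\le 2^n$.

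**Proposition 1** *Let $\Sigma$ be a set of positive assignments of $f$. Suppose every positive assignment lies in an implicant $Q$ such that each implicant containing $Q$ has at most one point in $\Sigma$. Then $\deg(f)\ge|\Sigma|$.*

**Proof:** Extend each such $Q$ to a prime implicant. The sum of these is equivalent to $f$. Delete redundant terms until the sum is reduced. It still covers $\Sigma$, and each term covers at most one point of $\Sigma$. ∎

The next fact is known (McMullen & Shearer, 1986; see also Sloan et al., 2008).

**Proposition 2** *Let $P$ be a prime implicant of a DNF formula $f$, and let $S$ be a minimal set of terms of $f$ that covers $P$. The literals of $P$ are exactly those that occur in $S$ and whose negations do not. In particular $S$ determines $P$, and $f$ has fewer than $2^{|f|}$ prime implicants.*

**Proof:** Every term of $S$ meets $P$, so no negation of a literal of $P$ occurs in $S$. If a literal of $P$ did not occur either, $S$ would still cover $P$ after its deletion, and $P$ would not be prime.

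Conversely, suppose $l$ occurs in $S$, $\bar l$ does not, and $l$ is not in $P$. Then its variable is free in $P$. The terms without $l$ cover the half of $P$ where $l$ is false. They do not mention this variable, so they cover all of $P$. This contradicts minimality. ∎

### 2.2. Labelings and ascending subcubes

A *labeling* of a set $U$ of variables gives, for each $u\in\{0,1\}^U$, a probability distribution $\pi(\cdot\mid u)$ on a finite set of labels. A *random pair* $(u,c)$ is obtained by choosing $u$ uniformly and then drawing $c$ from $\pi(\cdot\mid u)$.

For $\rho>1$, a subcube $R$ is *$\rho$-ascending from* $(u,c)$ if $u\in R$ and

$$\pi(c\mid u')\ge\rho\,\pi(c\mid u)\qquad\text{for every }u'\in R-\{u\}.$$

Labelings of disjoint sets of variables have a product, in which the labels are drawn independently. A product of $\rho$-ascending subcubes is $\rho$-ascending for the product labeling.

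The simplest example is the *$\delta$-noise labeling* of one variable, for $\delta<1/2$. Its label is a bit that differs from the value of the variable with probability $\delta$. When it differs we call the variable *marked*. Freeing a marked variable gives a $((1-\delta)/\delta)$-ascending subcube.

## 3. A formula with linearly many terms can have degree close to $2^n$

In Section 3.1 we find a dense set of assignments that are private to their ascending subcubes. In Section 3.2 we show how to cover all the other positive assignments without disturbing these. Section 3.3 gives a short formula for which ascending subcubes are prime. It depends on a small device that we call a controller, and we supply one in Section 3.4. Section 3.5 contains the upper bound.

### 3.1. Finding many private assignments

Let $\gamma(\rho)=e^{-1/\sqrt\rho}-e^{-\sqrt\rho}$. Then $\gamma(\rho)\to1$ as $\rho\to\infty$. For $1<\rho\le2$,

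$$\gamma(\rho)\ge e^{-\sqrt\rho}\,(\rho-1)/\sqrt\rho\ge(\rho-1)/6.$$

**Lemma 1** *Fix a labeling of $U$ and a number $\rho>1$. Suppose a random pair lies in a set $G$ with probability $p$. Then there are a set $\Sigma_0\subseteq\{0,1\}^U$ of size at least $p\,\gamma(\rho)\,2^{|U|}$ and labels $c(u)$ such that, for each $u\in\Sigma_0$,*

1. *$(u,c(u))\in G$, and*
2. *every subcube that is $\rho$-ascending from $(u,c(u))$ meets $\Sigma_0$ only in $u$.*

**Proof:** Give each label $c$ an independent exponential random variable $\xi_c$ of rate 1. Define

$$\Phi(u)=\min_c\ \xi_c/\pi(c\mid u),$$

where division by zero gives $\infty$, and let $c(u)$ be the label that attains the minimum. For fixed $u$ the quotients are independent exponential variables whose rates sum to 1. Hence $\Phi(u)$ is exponential of rate 1, the label $c(u)$ has distribution $\pi(\cdot\mid u)$, and the two are independent.

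Let $\Sigma_0$ consist of those $u$ for which $(u,c(u))\in G$ and $1/\sqrt\rho<\Phi(u)\le\sqrt\rho$. Its expected size is $p\,\gamma(\rho)2^{|U|}$. Fix an outcome in which it is at least this large.

Let $u\in\Sigma_0$ and $c=c(u)$, and let $u'\ne u$ lie in a subcube that is $\rho$-ascending from $(u,c)$. Then

$$\Phi(u')\le\xi_c/\pi(c\mid u')\le\Phi(u)/\rho\le1/\sqrt\rho,$$

so $u'\notin\Sigma_0$. ∎

### 3.2. Covering the remaining assignments

Many prime implicants with private assignments do not yet make a long reduced formula. The other positive assignments must also be covered, and the terms that cover them may swallow the private assignments.

To prevent this we use a second set of variables $W$. The prime implicants we want to keep will have their free variables in $U$. Nearly all other positive assignments will be covered by prime implicants whose free variables are in $W$.

**Lemma 2** *Let $k\ge3$. Let the $n$ variables be partitioned into $U$ and $W=W^0\cup W^1$, where $|W^h|\ge|U|+\lceil\log n\rceil+3k$ for $h=0,1$. Let $g$ be a DNF formula and let $\Sigma_0\subseteq\{0,1\}^U$. Suppose that*

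1. *for each $u$, the function $g(u,\cdot)$ is independent of $W^0$ or independent of $W^1$, and*
2. *for each $u\in\Sigma_0$ and each $w\in\{0,1\}^W$, there is a prime implicant $R\times\{w\}$ of $g$ with $R\cap\Sigma_0=\{u\}$.*

*Then there is a DNF formula $f$ on the same variables, with $O(k^5(|g|+n))$ terms, such that*

$$\deg(f)\ge(1-5\cdot2^{-k})\,|\Sigma_0|\,2^{|W|}.$$

**Proof:** Choose the following disjoint sets of variables. In each $W^h$ choose a *register* of $|U|+\lceil\log n\rceil$ variables and two *flags* $F_{h,0}$ and $F_{h,1}$ of $k$ variables each. In $W^0$ choose a fifth flag $F_*$ of $k$ variables. A flag is *on* if all of its variables are 1, and *off* otherwise.

A register is *correct* for $u$ if its $i$th variable $e_i$ equals $u_1\oplus\cdots\oplus u_i$ for each $i\le|U|$, and its remaining variables, the *padding*, are all 1. (The padding serves only to make terms long.) Define $f$ by three rules.

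- If some $F_{h,b}$ is on, take the first such pair $(h,b)$ in a fixed order. Then $f=0$ exactly when register $h$ is correct for $u$ and the parity of $u$ is $b$.
- If those four flags are off and $F_*$ is on, then $f=0$.
- If all five flags are off, then $f=g$.

In the first rule, $f=1$ when a padding variable is 0, or when the padding is all ones and one of the equations $e_1=u_1$, $e_i=e_{i-1}\oplus u_i$, $e_{|U|}=b$ fails. This takes $O(n)$ terms, and all but $O(\log n)$ of them contain the whole padding. A flag being on takes one term, and a flag being off takes $k$ terms. The bound on $|f|$ follows.

Let $\Sigma$ be the set of $(u,w)$ with $u\in\Sigma_0$ and all five flags off. It has at least the claimed size, and its members are positive by condition 2. We verify the hypothesis of Proposition 1 for each positive assignment $a=(u,w)$.

*Case 1: some $F_{h,b}$ is on.* Obtain $Q$ from $a$ by freeing $F_*$. The first rule does not read $F_*$, so $Q$ is an implicant. Any implicant containing $Q$ leaves $F_*$ free. By the second rule it has no point at which the four flags $F_{h,b}$ are all off. So it misses $\Sigma$.

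*Case 2: all flags are off and $u\notin\Sigma_0$.* Choose $h$ so that $g(u,\cdot)$ is independent of $W^h$, and let $b$ differ from the parity of $u$. Obtain $Q$ from $a$ by freeing register $h$ and the flag $F_{h,b}$. At points of $Q$ where this flag is off, $f=g=1$. Where it is on, $f=1$ by the choice of $b$. So $Q$ is an implicant.

Flipping any variable $x\in U$ changes the parity to $b$. Then $Q^x$ contains a negative assignment, with the flag on and the register correct. Hence every implicant containing $Q$ fixes $U$ to $u$, and so misses $\Sigma$.

*Case 3: $a\in\Sigma$.* Let $Q=R\times\{w\}$ be given by condition 2. It is an implicant of $f$, and $Q\cap\Sigma=\{a\}$. Suppose an implicant $Q'\supseteq Q$ of $f$ contains another point $a'\in\Sigma$. Then $a'$ differs from $a$ in a variable $x$ that is fixed in $Q$.

We may choose $x$ so that flipping it in $a$ leaves all flags off. For if the first choice turns a flag on, then, since that flag is off in $a'$, it has another variable that is 1 in $a$ and 0 in $a'$. We use that variable instead.

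Now $Q^x\subseteq Q'$, and $f=g$ on $Q^x$. Since $Q$ is prime for $g$, the subcube $Q^x$ contains a negative assignment. This is a contradiction. ∎

### 3.3. Making ascending subcubes prime

We will divide the variables into parts and give each part a score, which is roughly its number of ones. Consider the function that is 1 when every score lies in a fixed interval. A subcube on which every score ranges over exactly that interval is a prime implicant. This function has no short DNF formula. We imitate it by a formula that is 0 only when a few of the variables name a part and certify that its score is outside the interval.

#### 3.3.1. Definitions

Let $N$ be an integer with $\log^2n\le N\le\sqrt n$. Put $J=\lfloor n/(4N)\rfloor$ and $K=\kappa N$, where $\kappa$ is an absolute constant chosen below.

A *controller* on a set $Y$ of variables consists of DNF formulas $\omega,\alpha_1,\dots,\alpha_J,v_1,\dots,v_K$ over $Y$, such that every assignment with $\omega=0$ satisfies exactly one $\alpha_j$. We call the $\alpha_j$ *addresses* and the $v_i$ *scratch bits*. The controller has *cost* $(B,B',E)$, where $B\le B'$, if

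- each $\alpha_j$, each $v_i$, and the negation $\bar v_1$ have DNF formulas with at most $B$ terms,
- each $\bar v_i$ has a DNF formula with at most $B'$ terms, and
- $\omega$ has at most $E$ terms.

A subcube of $\{0,1\}^Y$ is *complete* if, for every $j$ and every $\beta\in\{0,1\}^K$, it contains an assignment with $\omega=0$, $\alpha_j=1$ and $(v_1,\dots,v_K)=\beta$.

#### 3.3.2. The construction

Suppose we have a controller with $|Y|=o(n)$. Take three disjoint copies $Y^0,Y^1,Y^2$ of it, together with a set $X$ of $JN$ further variables. Let $U$ be the union of these four sets, so that $|U|=(1/4+o(1))n$. Split the remaining variables $W$ as evenly as possible into $W^0$ and $W^1$. Each half has $(3/8+o(1))n$ variables.

Partition all the variables into $J$ *parts* $X_j\cup Y_j\cup W_j$, where

- $X_j\subseteq X$ has $N$ variables,
- $Y_j$ lies within one of the three copies and has $o(N)$ variables, and
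- $W_j$ lies within $W^0$ or within $W^1$ and has at most $4N$ variables.

To do this, spread each copy evenly over $\lfloor J/3\rfloor$ parts and each half of $W$ evenly over $\lfloor J/2\rfloor$ parts. Some $Y_j$ and $W_j$ may be empty.

The *score* of part $j$ is the number of ones in $X_j\cup Y_j$, plus the parity (0 or 1) of the number of ones in $W_j$. Fix a constant $\rho_0\ge2$ and let $\delta=1/(1+\rho_0)$. The *belt* is the set of integers within $\delta N/4$ of $N/2$.

List the variables of part $j$ as $x_{j,1},\dots,x_{j,6N}$. Place $X_j\cup Y_j$ among the first $2N$ positions and $W_j$ among the last $4N$, and fill unused positions with the constant 0. A single circuit $\Gamma$ with $6N$ inputs and $O(N)$ two-input gates outputs 1 exactly when the score of such a list is outside the belt. It counts with binary adders and then makes two comparisons.

Choose $\kappa$ so that, besides $v_1$, there is one scratch bit for each gate of $\Gamma$ and there are two scratch bits $z_{i,0},z_{i,1}$ for each input $i$. For $h=0,1$, let $g^h$ be the sum of the following conditions, where all controller formulas are those of the copy $Y^h$:

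- (a) $\omega$;
- (b) $\alpha_j\cdot[x_{j,i}=b]\cdot z_{i,1-b}$, for all $j$, $i$ and $b\in\{0,1\}$;
- (c) $\bar z_{i,0}\cdot\bar z_{i,1}$, for all $i$;
- (d) for each gate, the condition that its scratch bit differs from the value the gate computes from the scratch bits of its inputs, where $z_{i,1}$ stands for input $i$ of $\Gamma$;
- (e) the condition that the scratch bit of the output gate is 0.

Let $t$ be the scratch bit $v_1$ of the copy $Y^2$, and define

$$g=\bar t\,g^0+t\,g^1.$$

There are $O(n)$ conditions of type (b). There are $O(N)$ conditions of types (c) to (e), each involving at most three scratch bits. Multiplying out gives

$$|g|=O\big(B\,(E+nB^2+NB'^3)\big).\tag{1}$$

#### 3.3.3. The argument

**Lemma 3** *If every score lies in the belt, then $g=1$. Moreover, for each $u$, the function $g(u,\cdot)$ is independent of $W^0$ or independent of $W^1$.*

**Proof:** The assignment $u$ determines $t$, and so selects one formula $g^h$. If $\omega=1$ in that copy, then $g(u,\cdot)$ is identically 1. Otherwise exactly one address $\alpha_j$ is true, and $g(u,\cdot)$ depends only on $W_j$. This proves the second statement.

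Now suppose $g=0$. If $x_{j,i}=b$, then (b) gives $z_{i,1-b}=0$, and (c) gives $z_{i,b}=1$. Thus $z_{i,1}=x_{j,i}$ for every $i$. By (d) and (e), $\Gamma$ outputs 1 on part $j$. So the score of part $j$ is outside the belt. ∎

**Lemma 4** *Let $Q=R\times\{w\}$, where $R$ is a subcube of $\{0,1\}^U$. Suppose that $R$ is complete on each of the three copies, and that on $Q$ the set of values of each score is exactly the belt. Then $Q$ is a prime implicant of $g$.*

**Proof:** By Lemma 3, $Q$ is an implicant. Let $x$ be a fixed variable of $Q$, lying in part $j$. Flipping $x$ changes the score of part $j$ by the same amount, $+1$ or $-1$, at every point of $Q$. For $x\in W_j$ this holds because all of $W$ is fixed. So $Q^x$ contains an assignment at which this score is outside the belt.

We now change only copies that are disjoint from part $j$, and we stay within $Q^x$.

- If $Y_j\subseteq Y^2$, let $Y^h$ be the copy that $t$ currently selects.
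- Otherwise, let $Y^h$ be the one of $Y^0,Y^1$ that is disjoint from $Y_j$. Use completeness on $Y^2$ to make $t$ select it.

Then use completeness on $Y^h$ to set $\omega=0$, $\alpha_j=1$ and $z_{i,b}=[x_{j,i}=b]$, and to give each gate its true value. None of the conditions (a) to (e) holds. So $Q^x$ contains a negative assignment. ∎

**Lemma 5** *Fix constants $k\ge3$ and $\rho_0\ge2$. Suppose that for every large $n$ we have a controller of cost $(B,B',E)$ with $|Y|=o(n)$, a labeling of $Y$, and a number $\rho$ with $1<\rho\le\rho_0$. Suppose that, with probability at least $p$, some complete subcube is $\rho$-ascending from a random pair. Then there is a DNF formula $f$ on $n$ variables with $O(B(E+nB^2+NB'^3))$ terms and*

$$\deg(f)\ge(1-o(1))\,(1-5\cdot2^{-k})\,p^3\,\gamma(\rho)\,2^n.$$

**Proof:** Label $U$ by the product of the given labeling on each copy and the $\delta$-noise labeling on each variable of $X$. Let $G$ be the set of pairs $(u,c)$ such that

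1. each of the three copies has a complete $\rho$-ascending subcube, and
2. in each $X_j$, the number of ones is within $\delta N/20$ of $N/2$, and there are at least $0.4\,\delta N$ marked ones and at least $0.4\,\delta N$ marked zeros.

In each $X_j$ the expected numbers of marked ones and of marked zeros are both $\delta N/2$. By Chernoff bounds, the second condition fails with probability at most $Je^{-\Omega(N)}=o(1)$. By independence, $G$ has probability at least $(1-o(1))p^3$. Let $\Sigma_0$ and $c(u)$ be given by Lemma 1.

Fix $u\in\Sigma_0$ and any $w$. Begin with the product of the three complete subcubes, with $X$ fixed as in $u$ and $W$ fixed to $w$. On this subcube each score ranges over an interval of integers lying within $\delta N/20+o(N)$ of $N/2$. That interval is inside the belt.

Freeing a marked one of $X_j$ lowers the bottom of the $j$th interval by 1. Freeing a marked zero raises its top by 1. At most $0.3\,\delta N+o(N)$ steps of each kind make the interval equal to the belt, and enough marked variables are available. Do this in every part, and call the result $R\times\{w\}$.

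By Lemma 4 this is a prime implicant of $g$. Since $(1-\delta)/\delta=\rho_0\ge\rho$, the subcube $R$ is $\rho$-ascending from $(u,c(u))$. Hence $R\cap\Sigma_0=\{u\}$.

This verifies condition 2 of Lemma 2. Condition 1 follows from Lemma 3, and the sets $W^h$ are large enough when $n$ is large. Lemma 2 and equation (1) complete the proof. ∎

### 3.4. The counterexample

It remains to find a controller with $B=O(1)$ and $E=O(n)$.

**Theorem 1** *For every sufficiently large $n$ there is a DNF formula on $n$ variables with $O(n)$ terms and degree $\Omega(2^n/\sqrt{\log n})$. All but $o(n)$ of its terms have $\Omega(\log n)$ literals.*

**Proof:** Let

$$N=\lceil\log^2n\rceil,\qquad \ell=\lfloor\log n\rfloor,\qquad L=17\ell,\qquad \rho=1+1/\sqrt L.$$

The addresses and the scratch bits use disjoint variables, and we label them independently.

*The addresses.* Let $q=\lceil J^{1/17}\rceil$. For large $n$ we have $q\le2^{\ell/16}$ and $q^{17}=O(n)$. Given sets $T_1,\dots,T_q\subseteq\{1,\dots,\ell\}$, call a string in $\{0,1\}^\ell$ *separating* if it has a zero in $T_{i'}-T_i$ for all $i\ne i'$.

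Choose the sets and the string uniformly at random. The string fails to be separating with probability at most $q^2(7/8)^\ell=o(1)$. Some set has fewer than $\ell/4$ elements with probability at most $qe^{-\ell/8}=o(1)$. So we can fix sets of size at least $\ell/4$ for which a $1-o(1)$ fraction of the strings are separating.

Take $L$ variables, arranged in 17 blocks of $\ell$. In each block, regard $T_i$ as the product of the corresponding unnegated variables. Choosing one $T_i$ in each block gives $q^{17}$ terms. Let $\alpha_1,\dots,\alpha_J$ be $J$ of them.

Let $\omega$ be the sum of the other $q^{17}-J$ terms, together with the condition that some block does not satisfy exactly one $T_i$. Write that condition as a sum of at most $17\cdot2^\ell$ terms, each fixing a whole block. Then $\omega$ has $O(n)$ terms, and $\omega=0$ implies that exactly one address is true.

Label an assignment $x$ to these $L$ variables by 1 or 0, with

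$$\pi(1\mid x)=\min\{1,\ \rho^{\|x\|-L/2-1}\}.$$

If the label is 1 and $\|x\|\le L/2$, then freeing all zeros of $x$ gives a $\rho$-ascending subcube. Suppose also that every block of $x$ is separating. In any block we can then raise just the zeros in $T_i$, which makes $T_i$ true and leaves every other $T_{i'}$ false. So for each $j$ the subcube contains an assignment with $\omega=0$ and $\alpha_j=1$.

By Chebyshev's inequality and symmetry, $L/2-\sqrt L\le\|x\|\le L/2$ with probability at least $3/8$. In this range $\pi(1\mid x)\ge\rho^{-\sqrt L-1}\ge1/(2e)$. So all the requirements hold with probability at least $1/15-o(1)$.

*The scratch bits.* Let $v_1$ be a single variable with the $1/3$-noise labeling. It is marked with probability $1/3$, and then freeing it gives a 2-ascending subcube.

Each other $v_i$ has its own group of $r=\lceil2\log K\rceil$ variables, and is true when they are all equal. This takes two terms. The negation takes $r$ terms, namely $x_1\bar x_2+x_2\bar x_3+\cdots+x_r\bar x_1$.

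Label the group by the value of a uniformly chosen one of its variables. Then $\pi(c\mid x)$ is the fraction of the variables equal to $c$. Free the variables that differ from $c$. The resulting subcube is $(1+1/r)$-ascending, and $1+1/r\ge\rho$ because $r=O(\log\log n)$.

This subcube contains both $x$ and a constant string. So $v_i$ takes both values on it unless $x$ is itself constant. The probability that some group is constant is at most $K2^{1-r}=o(1)$.

*Conclusion.* With probability at least $1/45-o(1)$, the product of all these subcubes is complete and $\rho$-ascending. The controller has $(\log n)^{O(1)}$ variables and cost $(2,r,O(n))$. Lemma 5, with $k=4$ and $\rho_0=2$, gives a formula with $O(n+Nr^3)=O(n)$ terms and degree

$$\Omega\big((\rho-1)2^n\big)=\Omega\big(2^n/\sqrt{\log n}\big).$$

Terms arising from (a) or (b) have at least $\ell/4$ literals. Only $O(Nr^3)=o(n)$ terms arise from (c) to (e). Of the terms for the first rule in Lemma 2, all but $O(\log n)$ contain the $\lceil\log n\rceil$ padding variables. This proves the last assertion. ∎

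**Corollary 1** *The maximum of $\deg(f)/\mathrm{size}(f)$, over satisfiable functions $f$ of $n$ variables, is at least $\Omega\big(2^n/(n\sqrt{\log n})\big)$ and at most $2^n/n$.*

**Proof:** The lower bound follows from Theorem 1. For the upper bound, let $s=\mathrm{size}(f)$. If $s\ge n$, use $\deg(f)\le2^n$. If $s<n$, Proposition 2 bounds the ratio by $2^s/s\le2^n/n$. ∎

### 3.5. Formulas with long terms can do no better

With $w=\Theta(\log n)$, the next theorem shows that the order of the degree in Theorem 1 is the largest possible for formulas of that shape.

**Theorem 2** *For every $A\ge1$ there is a constant $C$ with the following property. Let $1\le w\le n$, and let $f$ be a DNF formula on $n$ variables with at most $An$ terms, at most $n/2$ of which have fewer than $w$ literals. Then $\deg(f)\le C\,2^n/\sqrt w$.*

**Proof:** Choose $C\ge4$ so that $A\,H(2/C)\le1/4$, where $H$ is the binary entropy function. Suppose a reduced formula for $f$ has $D>C2^n/\sqrt w$ terms. Fix a private assignment $a_P$ for each of its terms $P$. Call a term of $f$ *long* if it has at least $w$ literals.

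Let $T$ be a long term, and suppose $P$ meets $T$. Every variable on which $a_P$ violates $T$ is free in $P$. So $P$ contains every assignment obtained from $a_P$ by correcting some of these variables. None of those assignments is private to another term.

Now consider the terms $P$ that meet $T$ and whose private assignments have given values outside the variables of $T$. By the last paragraph, the sets of literals of $T$ satisfied by these assignments form an antichain. Sperner's theorem bounds its size by $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$, where $m\ge w$ is the number of literals of $T$. Hence at most $2^n/\sqrt w$ of the terms $P$ meet $T$.

On average, then, a term $P$ meets fewer than $An/C$ long terms. At least $D/2$ of them meet at most $2An/C$ long terms. By Proposition 2, each of these is determined by a set of terms of $f$ that all meet it. Counting such sets gives

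$$D/2\le2^{n/2}\cdot2^{H(2/C)An}\le2^{3n/4}.$$

This contradicts $D>4\cdot2^n/\sqrt n$. ∎

## 4. Most assignments can be private

The loss of $\sqrt{\log n}$ in Theorem 1 comes from the long address terms, for which we could only take $\rho$ close to 1. Here we build a controller from short terms, for which $\rho$ can be any constant. We prove:

**Theorem 3** *For every $\epsilon>0$ there is a constant $C$ such that, for every sufficiently large $n$, some DNF formula on $n$ variables has at most $n(\log n)^C$ terms and degree at least $(1-\epsilon)2^n$.*

Section 4.1 constructs one scratch bit, and Section 4.2 assembles the controller. Section 4.3 discusses the results.

### 4.1. A labeling for the multiplexer

A *multiplexer* has $m$ pointer variables, and one cell variable for each string in $\{0,1\}^m$. Its value is the value of the cell named by the pointer. Both it and its negation have DNF formulas with $2^m$ terms.

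We need the value to be changeable within an ascending subcube, except with probability much smaller than $1/\sqrt n$. Independent noise will not do when $m=O(\log\log n)$, since too often neither the pointer nor its cell has a marked variable. We therefore bias the labeling toward having a marked cell near the pointer.

**Lemma 6** *Let $\rho\ge2$ and $d\ge1$ be integers, and let $m=2\rho d$. The multiplexer has a labeling with the following property. With probability at least $1-2^{-2^d/\rho^2}$, there is a subcube that is $\rho$-ascending from a random pair and on which the multiplexer takes both values.*

**Proof:** Write an assignment as $(y,x)$, where $y$ is the pointer and $x$ gives the cells. A label $c$ is another assignment to the cells. Let $S\subseteq\{0,1\}^m$ be the set of cells where $x$ and $c$ differ.

Let $\Delta(y,S)$ be the Hamming distance from $y$ to $S$ if this is at most $d$. Otherwise, and in particular if $S$ is empty, let it be $d+1$. Put $\lambda=\rho^{-(d+2)}$ and

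$$\pi(c\mid y,x)=\lambda^{|S|}\rho^{-\Delta(y,S)}/Z,\qquad Z=\sum_{S'\subseteq\{0,1\}^m}\lambda^{|S'|}\rho^{-\Delta(y,S')}.$$

The sum $Z$ does not depend on $x$. By translation symmetry it does not depend on $y$.

Suppose $\Delta(y,S)\le d$, and let $y^*$ be a member of $S$ nearest to $y$. Free the cell $y^*$ and the pointer variables on which $y$ and $y^*$ differ. The multiplexer takes both values on this subcube. Consider any point of it other than $(y,x)$.

- If the cell $y^*$ is unchanged, then $S$ is unchanged and the pointer is closer to $y^*$. So $\Delta$ falls by at least 1, and $\pi$ grows by a factor of at least $\rho$.
- If the cell is flipped, then $|S|$ falls by 1 and $\Delta$ rises by at most $d+1$. So $\pi$ grows by a factor of at least $\rho^{d+2}\rho^{-(d+1)}=\rho$.

Thus the subcube is $\rho$-ascending.

It remains to bound the probability that $\Delta=d+1$. The factor $\rho^{-\Delta}$ takes its least value on this event, so removing that factor from the weights can only make the event more likely. Without it, each cell belongs to $S$ independently with probability $\lambda/(1+\lambda)$.

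At least $\binom md\ge(2\rho)^d$ cells are within distance $d$ of $y$. Since $1+\lambda\ge2^\lambda$, the probability that none of them is in $S$ is at most

$$(1+\lambda)^{-(2\rho)^d}\le2^{-\lambda(2\rho)^d}=2^{-2^d/\rho^2}.\qquad∎$$

### 4.2. The controller and the proof of Theorem 3

Choose integers $\rho\ge2$ and $k\ge3$ with $\gamma(\rho)\ge1-\epsilon/3$ and $5\cdot2^{-k}\le\epsilon/3$. Let

$$N=\lfloor\sqrt n\rfloor,\qquad d=\lceil2\log\log n\rceil,\qquad m=2\rho d.$$

Then $2^m=O((\log n)^{4\rho})$.

Take $K+J-1=O(\sqrt n)$ multiplexers on disjoint variables, and call them $v_1,\dots,v_K$ and $s_2,\dots,s_J$. With the constants $s_1=1$ and $s_{J+1}=0$, define

$$\alpha_j=s_j\,\bar s_{j+1},\qquad \omega=\sum_{j=1}^J\bar s_j\,s_{j+1}.$$

If $\omega=0$, the sequence $s_1,\dots,s_{J+1}$ is nonincreasing, so exactly one address is true. This controller has $o(n)$ variables and cost $(4^m,4^m,J4^m)$.

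Label each multiplexer as in Lemma 6. The probability that one of them lacks the subcube described there is

$$O\big(\sqrt n\;2^{-(\log n)^2/\rho^2}\big)=o(1).$$

When all of them have it, the product of these subcubes is $\rho$-ascending. It is also complete, because the multiplexers take every combination of values on it.

Apply Lemma 5 with $\rho_0=\rho$ and $p=1-o(1)$. The resulting formula has

$$O\big(n\,4^{3m}+\sqrt n\,4^{4m}\big)=O\big(n(\log n)^{24\rho}\big)$$

terms. Its degree is at least $(1-o(1))(1-\epsilon/3)^2\,2^n$, which is at least $(1-\epsilon)2^n$ for large $n$. ∎

### 4.3. Limitations and implications of these results

Letting $\epsilon$ tend to zero slowly in Theorem 3 gives formulas with $n^{1+o(1)}$ terms and degree $(1-o(1))2^n$. The degree cannot exceed $2^n$. By Proposition 2, the exponent 1 in the number of terms cannot be lowered.

For learning, a running time polynomial in the degree can therefore be no better a guarantee than exhaustive search, even when the target has $O(n)$ terms. Greedy collection can also attain the worst case. Aizenstein and Pitt consider algorithms that try to delete the literals of a positive example in an order that may depend on the example. A literal is deleted whenever the remaining term is an implicant, and the final term is added to the hypothesis.

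**Corollary 2** *For every $\epsilon>0$ and all sufficiently large $n$, there are a target with $n(\log n)^{O(1)}$ terms and a deterministic, example-dependent ordering with the following property. Greedy collection with this ordering needs at least $(1-2\epsilon)2^n$ examples to reach error at most $\epsilon$ under the uniform distribution.*

**Proof:** Take the target of Theorem 3 and a reduced formula for it with at least $(1-\epsilon)2^n$ terms. For each positive example, choose a term $P$ of this formula that covers it, and list the free variables of $P$ first. The algorithm reduces the example to $P$. Each example thus contributes one term of the reduced formula. The hypothesis errs on a private assignment of every term not yet collected. ∎

The ordering in Corollary 2 is chosen with knowledge of the target. The lower bound of Aizenstein and Pitt is smaller, but it applies to every ordering function, so neither result implies the other.

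Our formulas are contrived, and we have made no attempt to keep the constants small. A factor $O(\sqrt{\log n})$ still separates the bounds in Corollary 1. In particular, we do not know whether a formula with $O(n)$ terms can have degree $\Omega(2^n)$. By Theorem 2, such a formula would need more than $n/2$ terms of bounded length.

## Notes

1. We state the results of Vasil'ev and Glagolev as we recall them from the secondary literature, and have not checked the original papers. None of our proofs depends on them.

2. The 1997 paper announces an upper bound of $2^{n-1}$ on the length of every reduced formula. That bound would contradict Theorem 3, but it fails for a simpler reason. Let $f$ be 1 when the number of ones is not divisible by 3. Its prime implicants have at most two points. Almost every positive assignment has at least $n/3$ positive neighbors, so random sampling gives a set $M$ of $o(2^n)$ positive assignments such that every other positive assignment has a neighbor in $M$. Proposition 1, applied to the positive assignments outside $M$, gives $\deg(f)\ge(2/3-o(1))2^n$.
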